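\documentclass{article}

\usepackage{fullpage,times,hyperref}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\Y{\mathcal{Y}}
\def\U{\mathcal{U}}
\def\Z{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rec{\mathsf{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sperr}{sperr}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Multi-Label Compression via Nonlinear Output Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compressed sensing reduces multi-label prediction to $m$ regression problems
by encoding label vectors linearly.
We determine, up to polylogarithmic factors, how much can be gained from
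arbitrary encodings.
Suppose that every example has at most $k$ labels and that, given the input,
all of them lie in an unknown set of size $s\ge k$ except with probability
$\eta$.
For Euclidean error nothing can be gained: the optimal worst-case error is
$\eta k/\sqrt m$.
For the error in individual label probabilities, and for predicting the most
likely label, the optimum is
$\sqrt{k/m}\cdot\min\{1,\eta(1+\sqrt{ks/m})\}$, and linear codes can be
polynomially worse.
In particular, when $s=k$, keeping this error below $\eta$ for all $\eta$
takes about $k^2$ regressors with a linear code, while about $k^{3/2}$ are
necessary and sufficient in general.
The optimal code has efficient algorithms and a regret transform bound.
The lower bound rests on a linearization lemma that applies to every code.
\end{abstract}

\section{Introduction}

Consider a system that tags photographs from a vocabulary of $d$ words, with
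at most $k$ tags per photograph.
Annotators shown the same photograph $x$ will disagree, so its label vector
$y\in\{0,1\}^d$ is random.
Most of them draw their tags from a short list of words that suit $x$.
A small fraction do not, because they are careless or see something that the
others miss.
We want to predict the tag probabilities $\E[y|x]$ without training one
regressor for every word.

Hsu, Kakade, Langford and Zhang~\cite{hklz09} showed how to do this with
$m\ll d$ regressors.
They regress on $Ay$, for a compressed sensing matrix $A$, and apply sparse
reconstruction to the prediction.
With perfect regressors the result is exact when $\E[y|x]$ is sparse.
Otherwise their bound includes a sparsity error, which training cannot
reduce.
This paper asks how small that error can be made by any reduction of this
form.

\noindent {\bf Beyond linear compression.}
An output code has a freedom that a sensing matrix lacks.
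The encoder sees each label vector $y$ before any averaging takes place, so
it may use any function $\phi(y)\in\R^m$ as the regression target.
The predictor then receives $\E[\phi(y)|x]$, which need not be a function of
$\E[y|x]$.
Lower bounds for linear measurements therefore do not settle the question.

\noindent {\bf Our contributions.}
Suppose that, given $x$, all labels lie in a set of size $s\geq k$ except
with probability $\eta$.
We find the least worst-case error of an $m$-dimensional code, for every
$\eta$, up to factors polylogarithmic in $d$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $\ell_2$ error & per-label ($\ell_\infty$) error \\ \hline
linear codes & $\eta k/\sqrt m$ & $\min\{1,\ \eta k/\sqrt m\}$ \\
all codes & $\eta k/\sqrt m$ &
$\sqrt{k/m}\cdot\min\{1,\ \eta(1+\sqrt{ks/m})\}$
\end{tabular}
\end{center}
The table is valid for $s\ge\max\{k,6\}$ and $Cs\log^3 d\le m\le d/3$, where
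$C$ is a constant.
The first row follows from known techniques.
The second row is the subject of this paper, and it has three parts.
\begin{enumerate}
\item A nonlinear code attaining both rates.
When $s=k$, it achieves per-label error $\eta$ with $\wt O(k^{3/2})$
regressors, where linear codes need $\Omega(k^2)$.
\item A matching per-label lower bound for all codes and all reconstruction
algorithms.
It holds even if only the most likely label has to be predicted.
This is our main result.
\item A proof that the $\ell_2$ sparsity error of~\cite{hklz09} is optimal
among all codes, up to a logarithmic factor.
\end{enumerate}

\noindent {\bf Prior work.}
Output codes were introduced in~\cite{db95}, and~\cite{lb05} gave regret
bounds for a reduction to regression.
Nonlinear multi-label codes have been built from Bloom
filters~\cite{cuag13} and group testing~\cite{um17}, with the aim of
recovering a label vector from the outputs of binary classifiers.
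Trade-offs between dimension and excess risk are studied for multi-class
embeddings in~\cite{zs23} and for the Jaccard loss in~\cite{zhang26}.
We know of no earlier bounds on the optimal sparsity error of nonlinear codes.

Per-label error for linear codes is the deterministic point query problem.
Nelson, Nguyen and Woodruff~\cite{nnw12} obtain $\ell_\infty$ error
$\epsilon$ times the $\ell_1$ norm of the tail with $O(\epsilon^{-2}\log d)$
rows, and $\Omega(\epsilon^{-2})$ rows are necessary by an argument of
Gluskin and of Ganguly (see~\cite{nnw12}).
Our bound for linear codes adapts that argument.
The closest nonlinear result is the one-probe membership scheme of Buhrman,
Miltersen, Radhakrishnan and Venkatesh~\cite{bmrv02}.
Read as an output code, it has per-label error $\wt O(\sqrt{k/m})$ on every
distribution, which is the upper bound in the last entry of the table at
$\eta=1$.
That guarantee does not improve as $\eta\to0$.
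Our results determine the cost of making it do so.

Our code uses the matching idea behind cuckoo hashing~\cite{pr04} and batch
codes~\cite{ikos04}, and it uses nonnegative least squares as
in~\cite{kj16}.
The linearization lemma is modeled on Pisier's bound for the Rademacher
projection in finite-dimensional spaces~\cite{pisier89}, with Markov's
polynomial inequality used as in~\cite{fhkl16,ei19}.
We also use Maurey's sampling method~\cite{pisier81} and, for the $\ell_2$
bound, a Borsuk--Ulam argument familiar from nonlinear widths~\cite{dhm89}.

\section{Preliminaries}
\label{sec:prelim}

Let $\Y=\{y\in\{0,1\}^d:\|y\|_0\le k\}$, where $d\ge2$ and $1\le k\le d$.
We identify a label vector with its support.
For a vector $z$, let $z_{(1:s)}$ retain its $s$ entries of largest
magnitude.
The letters $c$ and $C$ denote positive absolute constants, and $\wt O$,
$\wt\Omega$ hide powers of $\log d$.

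Write $P_x$ for the distribution of $y$ given $x$.
For a distribution $P$ on $\Y$, define
\[ \eta_s(P)\ =\ \min_{|S|\le s}\ P(y\not\subseteq S). \]
This is the total variation distance from $P$ to the nearest distribution
whose mean is $s$-sparse.

The squared $\ell_2$ error bound of~\cite{hklz09} is stated in terms of
\[ \sperr(s',p)\ =\ \|p-p_{(1:s')}\|_2^2+\|p-p_{(1:s')}\|_1^2/s', \]
where $p=\E_Py$ and $s'$ can be of order $m/\log d$.
If $\eta_s(P)\le\eta$, then $\|p-p_{(1:s)}\|_1\le k\eta$, and so
$\sperr(s',p)\le3k^2\eta^2/s'$ whenever $s'\ge2s$.
Their code thus has $\ell_2$ error $O(\eta k\sqrt{\log d/m})$.
This gives the upper bounds in the first row of the table.

\section{Learning and Prediction}

An \emph{output code} is any map $\phi:\Y\to\R^m$.
It is \emph{linear} if $\phi(y)=Ay$ for a matrix $A$.
Training fits one regressor to each coordinate of $\phi(y)$, giving an
estimate $H(x)$ of $\E[\phi(y)|x]$.
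Prediction returns $F(x)=\rec(H(x))$ for a reconstruction map
$\rec:\R^m\to\R^d$.
The following quantity is the error that remains when the regressors are
perfect.

\begin{definition}
The \emph{$\ell_q$ error of the code $\phi$} at sparsity $s$ and distance
$\eta\in(0,1]$ is
\[
\err_q(\phi,s,\eta)\ =\ \inf_{\rec}\ \sup_{P:\ \eta_s(P)\le\eta}\
\|\rec(\E_P\phi(y))-\E_Py\|_q .
\]
\end{definition}

Two points about this definition matter below.
\begin{enumerate}
\item The map $\rec$ is unrestricted and may depend on $s$ and $\eta$.
Our lower bounds hold in this generality.
Our algorithm needs no knowledge of $s$, $\eta$ or the regression error.
\item As in the regret transform bound of~\cite{hklz09}, one code must serve
all distributions.
A random code that only has to succeed on a distribution fixed in advance,
as in the Count-Min sketch~\cite{cm05}, is a different model, and our lower
bounds do not cover it.
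\end{enumerate}

\section{Algorithms}
\label{sec:algorithms}

The exponent $3/2$ has a simple explanation.
Take $s=k$ and ignore logarithms.
Keep $\sqrt k$ separate compressed sensing sketches with $k$ rows each, and
allow every label to be written into any one of a few of them.
The encoder sees $y$, so it can balance the load and write only about
$\sqrt k$ labels into each sketch.
The exceptional label vectors then contribute $\ell_1$ mass $\eta\sqrt k$ to
each sketch, and sparse recovery divides this by $\sqrt k$.
The code below applies this idea at all scales at once.

\subsection{Compression Function}

Let $K$ be the power of two with $2k\le K<4k$, and let
$T=\lceil\log_2(4dK)\rceil$.
Give each label $i$ the $T$ \emph{copies} $(i,1),\ldots,(i,T)$.

\begin{lemma}\label{lem:match}
The copies can be assigned to $K$ buckets so that, for every $y\in\Y$, one
can select one copy of each label in $y$ with no two selected copies in the
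same bucket.
\end{lemma}

A random assignment works with probability at least $2/3$.
Fix such an assignment and a deterministic matching algorithm that makes the
selection.
Let $\wt y\in\{0,1\}^{[d]\times[T]}$ indicate the selected copies.

Place the buckets at the leaves of a complete binary tree.
For a node $u$, let $|u|$ be the number of leaves below it, and let $z_u$ be
the restriction of $z\in\R^{[d]\times[T]}$ to the copies in those leaves.
Fix an integer $w\ge1$, and put
\[
\sigma_u=w|u|,\qquad
t_u(z)=\sigma_u^{-1/2}\,\|z-z_{(1:\sigma_u)}\|_1 .
\]
Choose a matrix with one column for each copy below $u$, with
$m_u=\lceil C\sigma_u\log d\rceil\ge\sigma_u$ rows and entries
$\pm1/\sqrt{m_u}$, that preserves the squared norm of every
$2\sigma_u$-sparse vector up to a factor $1\pm1/2$.
A random sign matrix has this restricted isometry property with high
probability~\cite{fr13}.
Append a row whose entries all equal $\sigma_u^{-1/2}$, and call the result
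$A_u$.
The \emph{tree code} is
\[ \phi(y)\ =\ (A_u\wt y_u)_u , \]
where $u$ ranges over all nodes.
Since $\sum_u|u|=K\log_2(2K)$, its dimension is $m=O(wk\log^2d)$.

\subsection{Reconstruction Algorithm}

A \emph{cut} is a set of nodes whose leaf sets partition the buckets.
Algorithm~\ref{alg:rec} reconstructs at every node and then uses the cut on
which the reconstructions look sparsest.
The best cut is found bottom-up, by comparing each node with the union of the
best cuts of its two subtrees.

\begin{algorithm}[h]
\caption{Reconstruction algorithm $\rec_q$ for the tree code}
\label{alg:rec}
\begin{algorithmic}
\STATE {\bf input} predicted code vector $h=(h_u)_u$
\FOR{each node $u$}
\STATE $\wh z^{\,u}\gets\arg\min_{z\ge0}\|A_uz-h_u\|_2$
\ENDFOR
\STATE $\wh\U\gets$ a cut $\U$ minimizing $\|(t_u(\wh z^{\,u}))_{u\in\U}\|_q$
\STATE $\wh z\gets$ the concatenation of $\wh z^{\,u}$ over $u\in\wh\U$
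\STATE {\bf output} $\wh y$, where $\wh y_i=\wh z_{i,1}+\cdots+\wh z_{i,T}$
\end{algorithmic}
\end{algorithm}

\section{Analysis}

All proofs are in Section~\ref{sec:proofs}.

\subsection{Robustness Guarantees}

\begin{theorem}\label{thm:upper}
Let $\phi$ be the tree code and let $2\le q\le\infty$.
For every distribution $P$ on $\Y$, every $h\in\R^m$, and every integer $s$
with $0\le s\le wK/T$,
\[
\|\rec_q(h)-\E_Py\|_q\ \le\ CT\left(\|h-\E_P\phi(y)\|_2
+\eta_s(P)\Big(\frac{\sqrt{sT}}{w}+\frac{k^{1/q}}{\sqrt w}\Big)\right).
\]
\end{theorem}

Given $s\ge k$ and a budget $m\ge Cs\log^3d$, take $w$ of order
$m/(k\log^2d)$.
For $q=\infty$ and $h=\E_P\phi(y)$, the theorem gives error
$\wt O(\eta(k\sqrt s/m+\sqrt{k/m}))$.
Applied with $s=0$, it also gives error $\wt O(\sqrt{k/m})$.
The smaller of these is the last entry of the table.
For $q=2$ it gives $\wt O(\eta k/\sqrt m)$.

Squaring and averaging over $x$ yields a regret transform bound for
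$F=\rec_q\circ H$:
\[
\E_x\|F(x)-\E[y|x]\|_q^2\ \le\ CT^2\left(\E_x\|H(x)-\E[\phi(y)|x]\|_2^2
+\Big(\frac{sT}{w^2}+\frac{k^{2/q}}{w}\Big)\E_x\eta_s(P_x)^2\right).
\]
Following~\cite{hklz09}, let $\bar r$ be the average squared error of the
regressors after each target is scaled to have range one.
Every coordinate of $\phi(y)$ has magnitude at most $\sqrt{K/w}$, so the first
term in parentheses is at most $4mK\bar r/w=\wt O(k^2)\,\bar r$.
This is the same dependence on $\bar r$ as in~\cite{hklz09}, up to logarithms.

\subsection{Lower Bounds}

Throughout this subsection, $k\le s\le m\le d/3$ and $0<\eta\le1$.
The first theorem shows that the per-label error of the tree code is optimal
up to logarithms.

\begin{theorem}\label{thm:main}
If $s\ge6$, then every code $\phi:\Y\to\R^m$ satisfies
\[
\err_\infty(\phi,s,\eta)\ \ge\ \frac{c}{\log^2m}\,\sqrt{\frac km}\cdot
\min\left\{1,\ \eta\Big(1+\sqrt{\frac{ks}{m}}\Big)\right\}.
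\]
Moreover, for every rule that picks a label $\wh\jmath$ from $\E_P\phi(y)$,
there is a $P$ with $\eta_{s+2}(P)\le\eta$ for which
$\max_j\E_Py_j-\E_Py_{\wh\jmath}$ is at least the same quantity.
\end{theorem}

The second statement bounds the regret in precision-at-$1$.
It is also tight up to logarithms, since choosing the largest entry of $F(x)$
has regret at most $2\|F(x)-\E[y|x]\|_\infty$.

The next theorem shows that the gain requires nonlinearity, and that no such
gain is possible in $\ell_2$.

\begin{theorem}\label{thm:other}
\emph{(a)} Every linear code $\phi:\Y\to\R^m$ satisfies
$\err_\infty(\phi,s,\eta)\ge\frac1{16}\min\{1,\ \eta k/\sqrt{2m}\}$.

\emph{(b)} Every code $\phi:\Y\to\R^m$ satisfies
$\err_2(\phi,s,\eta)\ge\eta k/(12\sqrt m)$.
\end{theorem}

Consider $s=k$.
At the budget $m=O(k\log d)$ of~\cite{hklz09}, every code has per-label error
$\wt\Omega(\min\{1,\eta\sqrt k\})$, so compressed sensing is essentially
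optimal there.
For small $\eta$, as $m$ grows towards $k^2$, the optimal error falls like
$1/m$, while that of linear codes falls like $1/\sqrt m$.
The former reaches $\eta$ at $m\approx k^{3/2}$ and the latter at
$m\approx k^2$.

\begin{remark}
We have not determined the logarithmic factors.
Also, a linear model for $\E[y|x]$ need not give a linear model for
$\E[\phi(y)|x]$, so the guarantee for linear predictors in~\cite{hklz09} does
not automatically carry over to the tree code.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:match} and Theorem~\ref{thm:upper}}

Assign the copies to buckets independently and uniformly.
By Hall's theorem, Lemma~\ref{lem:match} can fail only if all copies of some
$r\le k$ labels fall within some $r$ buckets.
Since $r/K\le1/2$, this has probability at most
$\sum_{r\ge1}d^rK^r2^{-rT}\le\sum_{r\ge1}4^{-r}=1/3$.
This proves the lemma.

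For the theorem we use a standard fact~\cite[Theorems 4.25 and 6.13]{fr13}.
If $A$ preserves the squared norms of $2\sigma$-sparse vectors up to a factor
$1\pm1/2$, then for all $z,z'$,
\[
\|z-z'\|_2+\frac{\|z-z'\|_1}{\sqrt\sigma}\ \le\
C\left(\frac{\|z'\|_1-\|z\|_1+2\|z-z_{(1:\sigma)}\|_1}{\sqrt\sigma}\right)
+C'\|A(z-z')\|_2 ,
\]
with absolute constants $C,C'$.
When $z,z'\ge0$, the last row of $A_u$ measures the difference of their
$\ell_1$ norms, divided by $\sqrt{\sigma_u}$.
Hence, for nonnegative vectors,
\begin{equation}\label{eq:nsp}
\|z-z'\|_2+\sigma_u^{-1/2}\|z-z'\|_1\ \le\ C\big(t_u(z)+\|A_u(z-z')\|_2\big).
\end{equation}

Now let $z=\E_P\wt y$, $\epsilon=\|h-\E_P\phi(y)\|_2$ and
$\epsilon_u=\|h_u-A_uz_u\|_2$, so that $\sum_u\epsilon_u^2=\epsilon^2$.
Since $z_u\ge0$, the definition of $\wh z^{\,u}$ gives
$\|A_u(\wh z^{\,u}-z_u)\|_2\le2\epsilon_u$.
Applying~\eqref{eq:nsp} with the two vectors in each order, we get
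\begin{align*}
\|\wh z^{\,u}-z_u\|_2&\le C\big(t_u(\wh z^{\,u})+\epsilon_u\big),\\
t_u(\wh z^{\,u})&\le t_u(z_u)+\sigma_u^{-1/2}\|\wh z^{\,u}-z_u\|_1
\ \le\ C\big(t_u(z_u)+\epsilon_u\big).
\end{align*}
Use the first inequality on $\wh\U$, then the minimality of $\wh\U$, and then
the second inequality.
As $q\ge2$, this shows that for every cut $\U$,
\begin{equation}\label{eq:cut}
\|\wh z-z\|_q\ \le\ C\big(\|(t_u(z_u))_{u\in\U}\|_q+\epsilon\big).
\end{equation}

It remains to exhibit a suitable cut.
Let $S$ attain $\eta=\eta_s(P)$, and call the at most $sT$ copies of its
labels \emph{marked}.
Each bucket contains at most one selected copy, and this copy is unmarked only
if $y\not\subseteq S$.
So the unmarked entries of $z$ in any one bucket sum to at most $\eta$.
Call $u$ \emph{good} if at most $\sigma_u$ marked copies lie below it.
A good node satisfies
\[ t_u(z_u)\ \le\ \eta|u|/\sqrt{\sigma_u}\ =\ \eta\sqrt{|u|/w}. \]

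The root is good because $sT\le wK$.
Starting from the root, replace a node by its children whenever both are good,
and let $\U$ be the final cut.
The leaves in $\U$ contribute at most $\eta K^{1/q}/\sqrt w$ to the norm
in~\eqref{eq:cut}.
Every other $u\in\U$ has a child that is not good, and therefore has more than
$w|u|/2$ marked copies below it.
These nodes thus satisfy $\sum|u|\le2sT/w$, and they contribute at most
$\eta(\sum|u|/w)^{1/2}\le\eta\sqrt{2sT}/w$.
Finally, summing over the copies of each label maps $z$ to $\E_Py$ and
increases $\ell_q$ distances by a factor of at most $T$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Call a signed measure $\lambda$ on $\Y$ \emph{invisible} if
$\sum_y\lambda(y)=0$ and $\sum_y\lambda(y)\phi(y)=0$.
Its \emph{shift} is $\Delta=\sum_y\lambda(y)\,y$.

\begin{lemma}\label{lem:two}
Let $\lambda$ be invisible with shift $\Delta$, and let $|S|\le s$.
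If $\|\lambda\|_1\le W$ and $\sum_{y\not\subseteq S}|\lambda(y)|\le\eta W$,
then $\err_q(\phi,s,\eta)\ge\|\Delta\|_q/(2W)$.
\end{lemma}
\begin{proof}
Divide the positive and negative parts $\lambda^\pm$ by $W$, and complete each
to a distribution $P^\pm$ by adding mass at the empty label vector.
Then $\eta_s(P^\pm)\le\eta$.
The two distributions have the same mean code vector, and their mean label
vectors differ by $\Delta/W$.
\end{proof}

We will differentiate the mean code vector at a product distribution supported
on few labels.
A direction in the kernel of this derivative gives an invisible measure.
We then represent that direction so that little mass falls on label vectors
outside a set of size $s$.

\paragraph{Setup.}
Let $\kappa=\min\{k,\lfloor s/6\rfloor\}$, $n=\lceil2m/\kappa\rceil+4$ and
$N=n\kappa$.
Then
\[ \kappa\ge k/12,\qquad 2m+4\kappa\le N<3m,\qquad n\le36m/k. \]
We use only $N$ labels, named $(l,i)\in[\kappa]\times[n]$, and call $l$ the
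\emph{slot} of the label.
We use only label vectors with exactly one label in each slot, and identify
them with points of $[n]^\kappa$.

For such $y$ put $\Psi(y)=(1,\phi(y),y)$, and for a signed measure put
$\Psi(\lambda)=\sum_y\lambda(y)\Psi(y)$.
The span $\Z$ of these vectors has dimension at most $1+m+N\le4m$.
Give it the norm
\[ \|z\|\ =\ \min\{\|\lambda\|_1:\ \Psi(\lambda)=z\}. \]
By John's theorem there is a Euclidean norm $|\cdot|$ on $\Z$ with
$\|z\|\le|z|\le2\sqrt m\,\|z\|$.
In particular $|\Psi(y)|^2\le4m$.
We extend $|\cdot|$ to a Hermitian norm on the complexification of $\Z$.

For measures $\nu_1,\ldots,\nu_\kappa$ on $[n]$, write
$\Psi(\nu_1,\ldots,\nu_\kappa)=\Psi(\nu_1\otimes\cdots\otimes\nu_\kappa)$.
Given $\zeta,\zeta'\in[n]^\kappa$, let $B$ be the set of at most $2\kappa$
labels that they contain, and define
\[
\beta_l=\tfrac12(\delta_{\zeta_l}+\delta_{\zeta'_l}),\qquad
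a_{l,i}=\Psi(\beta_1,\ldots,\beta_{l-1},\ \delta_i-\beta_l,\
\beta_{l+1},\ldots,\beta_\kappa).
\]
Each derivative $a_{l,i}$ has norm at most $2$.
The next lemma says that a typical signed sum of $\kappa$ of them is not much
larger, however nonlinear the code is.

\begin{lemma}[Linearization]\label{lem:lin}
There are $\zeta,\zeta'$ and a number $L$ with $78\le L\le C\log^2m$ such that
the following hold for uniformly random $\xi\in[n]^\kappa$.
\begin{enumerate}
\item[(a)] With independent uniform signs $\tau_l$, we have
$\E\|\sum_l\tau_la_{l,\xi_l}\|\le L$.
\item[(b)] There is a function $\gamma(\xi)$ with $\E\gamma^2\le3/m$ and the
following property.
For every $\xi$ and every $b\in\R^\kappa$, some signed measure $\lambda$,
supported on subsets of $B\cup\{(l,\xi_l):b_l\ne0\}$, satisfies
\[
\|\lambda\|_1\le L\|b\|_2,\qquad
\Big\|\sum_lb_la_{l,\xi_l}-\Psi(\lambda)\Big\|\le\gamma(\xi)\|b\|_2 .
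\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\zeta,\zeta',\xi$ independently and uniformly.
For $\theta\in\mathbb C^\kappa$ let
$\nu_l=(1-\theta_l)\beta_l+\theta_l\delta_{\xi_l}$, and expand
\[
G(\theta)\ =\ \Psi(\nu_1,\ldots,\nu_\kappa)
\ =\ \sum_{J\subseteq[\kappa]}g_J\prod_{l\in J}\theta_l .
\]
Then $g_{\{l\}}=a_{l,\xi_l}$.
For $\theta\in[0,1]^\kappa$, the vector $G(\theta)$ is the image under $\Psi$
of a probability distribution on subsets of
$B\cup\{(l,\xi_l):\theta_l\ne0\}$, so $\|G(\theta)\|\le1$.

We first claim that
\begin{equation}\label{eq:disc}
\E|G(\theta)|^2\le4m\qquad\text{whenever all }|\theta_l|\le1/3 .
\end{equation}
The measure $\nu_l$ puts weights $(1-\theta_l)/2$, $(1-\theta_l)/2$ and
$\theta_l$ on three independent uniform points.
These weights sum to $1$, and their squared moduli sum to at most
$8/9+1/9=1$.
So for any function $f$ from $[n]$ to a Hilbert space, with mean $\bar f$,
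\[
\E\Big|\int f\,d\nu_l\Big|^2\ \le\ |\bar f|^2+\E_i|f(i)-\bar f|^2
\ =\ \E_i|f(i)|^2 .
\]
Applying this to one slot at a time gives
$\E|G(\theta)|^2\le\E_y|\Psi(y)|^2\le4m$.

Next we express a derivative through function values.
Let $D=O(\log m)$ be the least positive integer with $12D^22^{-D}\le1/(4m)$.
Markov's polynomial inequality states that
$|f'(0)|\le12D^2\max_{[0,1/6]}|f|$ for real polynomials of degree at most $D$.
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on
$[0,1/6]$, of total variation at most $12D^2$, with $f'(0)=\int f\,d\omega$
for all such polynomials.
For a $\Z$-valued polynomial $f(t)=\sum_rf_rt^r$ of any degree, define
$\Gamma(f)^2=\sum_r9^{-r}|f_r|^2$.
Then $\|f_rt^r\|\le2^{-r}\Gamma(f)$ on $[0,1/6]$, and therefore
\begin{equation}\label{eq:markov}
\Big\|f'(0)-\int f\,d\omega\Big\|
\ =\ \Big\|\int\sum_{r>D}f_rt^r\,d\omega(t)\Big\|
\ \le\ \frac{\Gamma(f)}{4m}.
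\end{equation}

For (a), fix $J\subseteq[\kappa]$ and take $f(t)=G(t1_J)$.
Parseval's identity on the circle $|t|=1/3$ and~\eqref{eq:disc} give
$\E\Gamma(f)^2\le4m$.
By~\eqref{eq:markov},
$\E\|\sum_{l\in J}a_{l,\xi_l}\|\le12D^2+1\le13D^2$.
A signed sum is a difference of two such sums, so
\begin{equation}\label{eq:rad}
\E\Big\|\sum_l\tau_la_{l,\xi_l}\Big\|\ \le\ 26D^2 .
\end{equation}

For (b), let $\Gamma_*^2=\sum_J9^{-|J|}|g_J|^2$.
Parseval's identity on the torus $|\theta_1|=\cdots=|\theta_\kappa|=1/3$
and~\eqref{eq:disc} give $\E\Gamma_*^2\le4m$.
Suppose first that $b\ge0$ and $\|b\|_2=1$, and take $f(t)=G(tb)$.
Since $\sum_{|J|=r}\prod_{l\in J}b_l^2\le1$, Cauchy--Schwarz gives
$|f_r|^2\le\sum_{|J|=r}|g_J|^2$.
Thus $\Gamma(f)\le\Gamma_*$, simultaneously for all such $b$.
Also $\int f\,d\omega=\Psi(\lambda)$ for a measure $\lambda$ with the required
support and $\|\lambda\|_1\le12D^2$.
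For general $b$, apply this and~\eqref{eq:markov} to the normalized positive
and negative parts.
We obtain $\|\lambda\|_1\le24D^2\|b\|_2$ and a remainder of norm at most
$\gamma\|b\|_2$, where $\gamma=\Gamma_*/(2m)$ satisfies $\E\gamma^2\le1/m$.

Finally, fix $\zeta,\zeta'$ so that the conditional versions
of~\eqref{eq:rad} and of $\E\gamma^2\le1/m$ both hold with an extra factor
$3$.
Each fails with probability at most $1/3$, so this is possible.
Take $L=78D^2$.
\end{proof}

\paragraph{A direction in the kernel.}
For $z\in\R^N$ write $\Lambda z=\sum_{l,i}z_{l,i}a_{l,i}$.
The first coordinate of $a_{l,i}$ is zero, and its label part is
$e_{l,i}-\frac12(e_{l,\zeta_l}+e_{l,\zeta'_l})$.
Let $V$ consist of those $z$ that vanish on $B$ and for which the $\phi$ part
of $\Lambda z$ is zero.
Then $\dim V\ge N-m-2\kappa\ge N/2$.
The orthogonal projection $\Pi$ onto $V$ therefore has a diagonal entry
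$\Pi_{jj}\ge1/2$.
The vector $v=\Pi e_j$ satisfies $\|v\|_2\le1$ and $v_j\ge1/2$, and in
particular $j\notin B$.
Consequently every $\lambda$ with $\Psi(\lambda)=\Lambda v$ is invisible and
has shift $\Delta_j=v_j\ge1/2$.

\paragraph{Sampling.}
For $\|z\|_2\le1$, define
\[ X_\xi(z)\ =\ n\sum_lz_{l,\xi_l}\,a_{l,\xi_l}. \]
Then $\E X_\xi(z)=\Lambda z$, and the coefficients $b_l=nz_{l,\xi_l}$ satisfy
$\E\|b\|_2^2=n\|z\|_2^2\le n$.
By Lemma~\ref{lem:lin}(b) and Cauchy--Schwarz,
\begin{equation}\label{eq:rep}
X_\xi(z)=\Psi(\lambda_\xi(z))+\rho_\xi(z),\qquad
\E\|\lambda_\xi(z)\|_1\le L\sqrt n,\qquad
\E\|\rho_\xi(z)\|\le\sqrt{3n/m},
\end{equation}
where $\lambda_\xi(z)$ is supported on subsets of
$B\cup\{(l,\xi_l):z_{l,\xi_l}\ne0\}$.

Suppose first that $s<n$.
Averaging~\eqref{eq:rep} with $z=v$ gives $\|\Lambda v\|\le2L\sqrt n$.
So Lemma~\ref{lem:two} applies with $S=\emptyset$ and $W=2L\sqrt n/\eta$.

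Now suppose that $s\ge n$.
Let $I$ index the $\lfloor s/2\rfloor$ entries of $v$ of largest magnitude.
Let $v'$ be the restriction of $v$ to $I$, and let $v''=v-v'$.
Then $\|v''\|_\infty\le\sqrt{2/s}$.
The summands of $X_\xi(v'')$ are independent, so
\begin{align*}
\E\|\Lambda v''-X_\xi(v'')\|
&\le2n\,\E\Big\|\sum_l\tau_lv''_{l,\xi_l}a_{l,\xi_l}\Big\|
&&\text{(symmetrization)}\\
&\le2n\|v''\|_\infty\,\E\Big\|\sum_l\tau_la_{l,\xi_l}\Big\|
&&\text{(contraction principle)}\\
&\le2\sqrt2\,Ln/\sqrt s .
&&\text{(Lemma~\ref{lem:lin}(a))}
\end{align*}
We represent $\Lambda v'$ by an average over all samples, and $\Lambda v''$ by
a single sample.
With $\xi'$ an independent copy of $\xi$, put
\[
\mu_\xi=\E_{\xi'}\lambda_{\xi'}(v')+\lambda_\xi(v''),\qquad
r_\xi=\E_{\xi'}\rho_{\xi'}(v')+\rho_\xi(v'')+\Lambda v''-X_\xi(v'').
\]
Then $\Lambda v=\Psi(\mu_\xi)+r_\xi$ for every $\xi$.
The measure $\mu_\xi$ is supported on subsets of
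\[ S\ =\ B\cup I\cup\{(l,\xi_l):l\in[\kappa]\}, \]
and $|S|\le3\kappa+s/2\le s$.
Using $s\le m$ and $L\ge78$, we have
\[
\E\|\mu_\xi\|_1\le2L\sqrt n,\qquad
\E\|r_\xi\|\le2\sqrt{3n/m}+2\sqrt2\,Ln/\sqrt s\le3Ln/\sqrt s .
\]
Fix a $\xi$ for which both norms are at most three times these bounds.
By the definition of the norm, $r_\xi=\Psi(\mu')$ for some $\mu'$ with
$\|\mu'\|_1\le9Ln/\sqrt s\le9L\sqrt n$.
The measure $\lambda=\mu_\xi+\mu'$ satisfies $\Psi(\lambda)=\Lambda v$, and
\[
\|\lambda\|_1\le15L\sqrt n,\qquad
\sum_{y\not\subseteq S}|\lambda(y)|\le9Ln/\sqrt s .
\]
So Lemma~\ref{lem:two} applies with
$W=15L\max\{\sqrt n,\ n/(\eta\sqrt s)\}$.

In both cases,
\[ W\ \le\ \frac{30L\sqrt n}{\min\{1,\ \eta(1+\sqrt{s/n})\}} \]
and $\err_\infty(\phi,s,\eta)\ge1/(4W)$.
Since $n\le36m/k$, the first statement of the theorem follows.

\paragraph{Predicting one label.}
Keep $\lambda$, $S$ and $W$, and let $j'$ be a label outside the $N<d$ labels
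used so far.
Let $\alpha=\|\lambda\|_1/2$ and $p^\pm=\sum_y\lambda^\pm(y)y_j$.
Then $0\le p^\pm\le\alpha$ and $p^+-p^-=\Delta_j$.
To each of $\lambda^+$ and $\lambda^-$, add mass $2\alpha$ at $\{j\}$ and mass
$2\alpha+(p^++p^-)/2$ at $\{j'\}$.
Each total is at most $6\alpha\le3W$.
Divide by $3W$ and put the remaining mass at the empty label vector.

The resulting distributions $P^\pm$ have the same mean code vector, and the
set $S\cup\{j,j'\}$ shows that $\eta_{s+2}(P^\pm)\le\eta$.
Under $P^+$, label $j$ is more probable than $j'$ by $\Delta_j/(6W)$, and under
$P^-$ the reverse holds.
Under both, every other label trails these two by at least
$\alpha/(3W)\ge\Delta_j/(3W)$.
So any choice of label has regret at least $1/(12W)$ under one of the two
distributions.
\qed

\subsection{Proof of Theorem~\ref{thm:other}}

\paragraph{Part (a).}
Restrict $A$ to $2m$ labels.
The projection onto its kernel has trace at least $m$.
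As above, there is therefore a $v$ with $Av=0$, $\|v\|_\infty\ge1/2$ and
$\|v\|_2\le1$, and hence $\|v\|_1\le\sqrt{2m}$.
Let $v'=v_{(1:k)}$, let $S$ be its support, and put $\rho=\sqrt{2m}/k$.
The vector $v-v'$ has $\ell_\infty$ norm at most $\rho$ and $\ell_1$ norm at
most $k\rho$.

We have $\conv\Y=\{p\in[0,1]^d:\|p\|_1\le k\}$.
So the positive and negative parts of $v'$ are the means of distributions
$Q_1,Q_2$ on subsets of $S$, and those of $(v-v')/\rho$ are the means of
distributions $Q_3,Q_4$ on $\Y$.
The measure $Q_1-Q_2+\rho(Q_3-Q_4)$ has shift $v$, and it is invisible because
the code is linear.
Apply Lemma~\ref{lem:two} with $W=4\max\{1,\rho/\eta\}$.

\paragraph{Part (b).}
Use $k$ slots of $n=\lceil2m/k\rceil$ labels each, so that $N=nk$ lies in
$[2m,3m]$.
For $v\in[-1,1]^N$, let $Q_v$ be the following distribution.
Independently in each slot $l$, it picks label $(l,i)$ with probability
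$(1+v_{l,i})/(2n)$, and picks no label with the remaining probability.

Let $U\subseteq\R^N$ consist of the values at $N$ distinct points of the
polynomials of degree at most $m$.
Then $\dim U=m+1$, and a nonzero $z\in U$ has at most $m$ zero entries.
For $z$ on the unit sphere of $U$, divide $z$ by the $(m+1)$st smallest of the
absolute values of its entries, and clip each entry to $[-1,1]$.
The result $v(z)$ is odd and continuous in $z$, and at least $N-m\ge m$ of its
entries are $\pm1$.

The map $z\mapsto\E_{Q_{v(z)}}\phi(y)$ is continuous from an $m$-dimensional
sphere to $\R^m$.
By the Borsuk--Ulam theorem it takes the same value at some pair $\pm z$.
Then $Q_{v(z)}-Q_{-v(z)}$ is invisible, and its shift $v(z)/n$ has $\ell_2$
norm at least $\sqrt m/n\ge k/(3\sqrt m)$.
Apply Lemma~\ref{lem:two} with $S=\emptyset$ and $W=2/\eta$.
\qed

{\small
\begin{thebibliography}{99}

\bibitem{hklz09}
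D.~Hsu, S.~M. Kakade, J.~Langford, and T.~Zhang.
Multi-label prediction via compressed sensing.
In \emph{NIPS}, 2009. arXiv:0902.1284.

\bibitem{db95}
T.~Dietterich and G.~Bakiri.
Solving multiclass learning problems via error-correcting output codes.
\emph{Journal of Artificial Intelligence Research}, 2, 1995.

\bibitem{lb05}
J.~Langford and A.~Beygelzimer.
Sensitive error correcting output codes.
In \emph{COLT}, 2005.

\bibitem{cuag13}
M.~Ciss\'e, N.~Usunier, T.~Arti\`eres, and P.~Gallinari.
Robust Bloom filters for large multilabel classification tasks.
In \emph{NIPS}, 2013.

\bibitem{um17}
S.~Ubaru and A.~Mazumdar.
Multilabel classification with group testing and codes.
In \emph{ICML}, 2017.

\bibitem{zs23}
J.~Zhang and C.~Scott.
Label embedding via low-coherence matrices.
arXiv:2305.19470, 2023.

\bibitem{zhang26}
M.~Zhang.
Exponential convex calibration dimension for the multi-label Jaccard measure.
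arXiv:2608.13549, 2026.

\bibitem{nnw12}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff.
On deterministic sketching and streaming for sparse recovery and norm
estimation.
arXiv:1206.5725, 2012.

\bibitem{bmrv02}
H.~Buhrman, P.~B. Miltersen, J.~Radhakrishnan, and S.~Venkatesh.
Are bitvectors optimal?
\emph{SIAM Journal on Computing}, 31(6), 2002.

\bibitem{pr04}
R.~Pagh and F.~F. Rodler.
Cuckoo hashing.
\emph{Journal of Algorithms}, 51(2), 2004.

\bibitem{ikos04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Batch codes and their applications.
In \emph{STOC}, 2004.

\bibitem{kj16}
R.~Kueng and P.~Jung.
Robust nonnegative sparse recovery and the nullspace property of 0/1
measurements.
arXiv:1603.07997, 2016.

\bibitem{pisier89}
G.~Pisier.
\emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press, 1989.

\bibitem{fhkl16}
Y.~Filmus, H.~Hatami, N.~Keller, and N.~Lifshitz.
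On the sum of the $L_1$ influences of bounded functions.
\emph{Israel Journal of Mathematics}, 214, 2016.

\bibitem{ei19}
A.~Eskenazis and P.~Ivanisvili.
Polynomial inequalities on the Hamming cube.
arXiv:1902.02406, 2019.

\bibitem{pisier81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem{dhm89}
R.~DeVore, R.~Howard, and C.~Micchelli.
Optimal nonlinear approximation.
\emph{Manuscripta Mathematica}, 63, 1989.

\bibitem{cm05}
G.~Cormode and S.~Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{Journal of Algorithms}, 55(1), 2005.

\bibitem{fr13}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\end{thebibliography}
}

\end{document}
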